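\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Eb}{\mathbb{E}}

\begin{document}

\title{Private Information Retrieval When Each Server Is Trusted\\ with a Different Attribute of the Request}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user retrieves one of $K$ messages from $N$ replicated, non-colluding servers. Each server may learn its own prescribed attribute of the desired index, and nothing else. We ask for the minimum worst-case normalized download of a one-round, zero-error code. For two servers we determine it for every pair of attributes, with a converse that holds for all such codes. The messages form the edges of a bipartite multigraph on the attribute values. If this graph is connected, with cycle rank $c$ and matching number $\nu$, the minimum is $2-2^{-c}/\nu$; otherwise the worst component decides. For $N\geq3$, suppose that the attributes have no nonconstant common function and that no attribute value identifies a message. We show that the minimum is then within $2^{-K/(4N+4)}$ of the cost of perfect privacy, even if every server may narrow the request down to two messages. If the attributes are also nested, we give an explicit code that is optimal in the W-PIR$^{\#}$ family of Zhao, Huang, Zhou, and Tian. Its saving below the download $N/(N-1)$ is optimal among all codes up to a factor $N/(N-1)$. An exactly solved example with three servers shows that this family is not always optimal.
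\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user downloads one of $K$ messages from $N$ servers and hides its index from each of them. Sun and Jafar \cite{SunJafar} showed that the minimum download per message symbol is $(N-N^{-(K-1)})/(N-1)$. The TSC code of Tian, Sun, and Chen \cite{TSC} attains this value with messages of length $N-1$.

Weakly private information retrieval (W-PIR) lowers the download by tolerating some leakage, measured by mutual information, maximal leakage, or differential privacy \cite{Lin,Samy,Qian,Anand}. Zhao, Huang, Zhou, and Tian \cite{Zhao} considered servers that are trusted unequally, and gave the leakage to each server its own weight. They optimized a general family of codes, called W-PIR$^{\#}$. Under maximal leakage, an optimal member of this family is perfectly private part of the time, and otherwise tells the most trusted server exactly which message is wanted.

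A weight specifies \emph{how much} a server is trusted. In this work we ask what happens when one specifies \emph{with what} it is trusted. One server may be allowed to learn the genre of a film and another its language. A more trusted server may be allowed to learn a finer category than a less trusted one. Formally, server $n$ may learn an attribute $\theta_n(k)$ of the desired index $k$ and nothing more. We obtain three results on the worst-case download.
\begin{itemize}
\item For $N=2$ we find the optimum for all attributes (Theorem~\ref{thm:two}). It is determined by the cycle ranks and matching numbers of the components of a graph, and a W-PIR$^{\#}$ code attains it.
\item For fixed $N\geq3$, suppose that the attributes have no nonconstant common function and that no attribute value identifies a message. Then the gain over perfect privacy is exponentially small in $K$ (Theorem~\ref{thm:general}). This fails for two servers.
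\item If these two conditions hold and the attributes are nested, we find the best W-PIR$^{\#}$ code in closed form. Its saving is optimal among all codes up to a factor $N/(N-1)$, and exactly optimal when all servers but the last have the same attribute (Theorem~\ref{thm:nested}). It is not always exactly optimal (Proposition~\ref{prop:example}).
\end{itemize}

Several earlier models are close to this one. Lin et al.\ \cite{Lin} motivate W-PIR by the example of revealing a genre, and their partition scheme reveals the \emph{same} attribute to every server. This is ordinary PIR on a smaller database. Our privacy condition, for a product set of indices, appears in distributed attribute-based private access control \cite{DAPAC,HetDAPAC}. There a server may use only the messages that match its attribute, and the user must learn nothing about undesired messages. We impose neither restriction, and our codes rely on their absence. Local PIR and PIR with arbitrary privacy requirements \cite{LPIR,Nomeir} give each server one privacy set, which contains all the messages it stores. Under full replication they reduce to ordinary PIR. We are not aware of a previous study of the present problem.

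Section~\ref{sec:prelim} defines the model and recalls the W-PIR$^{\#}$ code. Section~\ref{sec:codes} gives two constructions and an example. Sections~\ref{sec:two} and~\ref{sec:multi} treat two servers and any number of servers, respectively, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $[a:b]=\{a,a+1,\ldots,b\}$, $y^+=\max(y,0)$, and $y^-=\max(-y,0)$. For a set $X$ of indices, $X+k$ means $X\cup\{k\}$.

\subsection{Information Retrieval Systems}

We use the retrieval model of \cite{Zhao}. Each of $N\geq2$ servers stores the independent messages $W_1,\ldots,W_K$. Each message is uniform on $\Xc^L$, where $\Xc$ is a finite field, and entropies are taken to base $|\Xc|$. To retrieve $W_k$, the user draws a key from a finite set. The key is independent of the messages, and its distribution may depend on $k$. The key and $k$ determine the queries $Q_1^{[k]},\ldots,Q_N^{[k]}$. On query $q$, server $n$ returns $\varphi_n(q,W_{1:K})\in\Xc^{\ell_n(q)}$, where $\varphi_n$ is an arbitrary function. The user must recover $W_k$ without error from $k$, the key, and the answers.

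For a fixed $k$, the queries and answers already determine $W_k$, since one may decode with any key of positive probability that produces those queries. The download cost $D$ and the \emph{saving} $S$ of a code are defined by
\begin{align}
D=\max_{k}\frac1L\sum_{n=1}^N\Eb\big[\ell_n(Q_n^{[k]})\big],\qquad D=\frac{N-S}{N-1}.
\end{align}
Thus a direct download has $S=1$, and the best perfectly private code has $S=N^{-(K-1)}$.

\subsection{Trust Patterns}

A \emph{trust pattern} is a tuple $\Theta=(\theta_1,\ldots,\theta_N)$ of functions on $[1:K]$. A code is \emph{$\Theta$-private} if, for every $n$, the distribution of $Q_n^{[k]}$ depends on $k$ only through $\theta_n(k)$. For a uniform index $M$ this says that
\begin{align}
I\big(M;Q_n^{[M]}\,\big|\,\theta_n(M)\big)=0,\qquad n\in[1:N].
\end{align}
Let $S^*(\Theta)$ be the supremum of the savings of all $\Theta$-private codes, over all message lengths, and let $D^*(\Theta)=(N-S^*(\Theta))/(N-1)$.

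A \emph{class} of server $n$ is a pair $v=(n,a)$, where $a$ is a value taken by $\theta_n$. It contains the messages $k$ with $\theta_n(k)=a$. Classes of different servers are distinct even if they contain the same messages. Let $\Vc$ be the set of all classes, and let $\Vc_k$ be the set of the $N$ classes that contain $k$. We call a pattern
\begin{itemize}
\item \emph{connected} if any two messages are joined by a chain in which consecutive messages share a class;
\item \emph{ambiguous} if every class contains at least two messages;
\item \emph{nested} if $\theta_{n+1}$ is a function of $\theta_n$ for every $n<N$.
\end{itemize}
A pattern is connected exactly when no nonconstant function of $k$ can be computed from each attribute separately.

Every pattern splits into connected components, and $S^*(\Theta)$ is the minimum of the optimal savings of its components. Indeed, a code for $\Theta$ gives a code for a component when all other messages are fixed to zero. Conversely, every server may learn the component of the request, so codes for the components can be combined after repeating them to a common message length. We therefore consider only connected patterns. The \emph{cycle rank} of a connected pattern is
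\begin{align}
c=(N-1)K-|\Vc|+1.
\end{align}

\subsection{The W-PIR$^{\#}$ Code}

In the W-PIR$^{\#}$ code \cite{Zhao}, which extends those of \cite{TSC,Qian}, we have $L=N-1$ and a dummy symbol $W_i[0]=0$ for each message. A query $q\in[0:N-1]^K$ is answered by the single symbol $\sum_iW_i[q_i]$, except that the zero query has an empty answer.

To retrieve $W_k$, the user sends $N$ vectors that equal a common $f\in[0:N-1]^{K-1}$ outside coordinate $k$, and whose $k$-th coordinates run through $[0:N-1]$ in some order. Subtracting the answer with $q_k=0$ from the others gives $W_k$. Alternatively, the user sends an escape symbol $\#_k$ to one server, which returns $W_k$, and sends the zero query to the others. The distribution over these choices is arbitrary and may depend on $k$. The normalized download is $1$ if $f=0$ or the escape symbol is used, and $N/(N-1)$ otherwise. Hence
\begin{align}
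S=\min_k\ \mathbb P_k(f=0\text{ or the escape symbol is used}).\label{eq:saving}
\end{align}

We call a code \emph{short} if $\Eb[\ell_n(Q_n^{[k]})]\leq L/(N-1)$ for all $n$ and $k$. The symbol $\#_k$ identifies $k$, so it cannot be used under an ambiguous pattern. Under such a pattern, every $\Theta$-private W-PIR$^{\#}$ code is short.

\section{Parity Codes and Checksum Codes}\label{sec:codes}

Both constructions are W-PIR$^{\#}$ codes in which the distribution of $f$ depends on the request.

\subsection{The Parity Code for Two Servers}

For $N=2$, let $G$ be the bipartite multigraph on $\Vc$ in which message $k$ is an edge joining the two classes in $\Vc_k$. Let $\nu$ be the size of a maximum matching of $G$. We use two standard facts \cite{Diestel}. By K\"onig's theorem, $G$ has a vertex cover $C$ of size $\nu$. Also, identify $q\in\mathbb F_2^K$ with an edge set, and let $\partial q\in\mathbb F_2^{\Vc}$ record the parities of its degrees. If $G$ is connected, every vector of even weight has exactly $2^c$ preimages under $\partial$.

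\begin{prop}\label{prop:parity}
For every connected pattern with $N=2$, there is a $\Theta$-private W-PIR$^{\#}$ code with $S\geq2^{-c}/\nu$.
\end{prop}

\begin{proof}
Let the request be the edge $k=uv$, where $u$ is a class of server 1. The user draws $\rho$ uniformly from $C$, then draws $q$ uniformly from the solutions of $\partial q=\mathbf 1_u+\mathbf 1_\rho$. Server 1 receives $q$ and server 2 receives $q+\mathbf 1_k$. Given $\rho$, the second query is uniform on the solutions of $\partial q'=\mathbf 1_v+\mathbf 1_\rho$. Hence the distribution of each query depends only on the class of its server. With probability at least $1/\nu$ we have $\rho\in\{u,v\}$, and then one of the queries is zero with probability $2^{-c}$. In that event $f=0$, so \eqref{eq:saving} gives the claim.
\end{proof}

\subsection{The Checksum Code for Nested Trust}

Let $\Theta$ be nested and connected, so that $\theta_N$ is constant. Let $m_n$ be the number of classes of server $n$, put $m_0=K$, and define
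\begin{align}
P=\prod_{n=1}^{N}(N-n+1)^{m_{n-1}-m_n}.\label{eq:P}
\end{align}

\begin{prop}\label{prop:checksum}
For every nested connected pattern, there is a $\Theta$-private W-PIR$^{\#}$ code with $S=1/P$.
\end{prop}

\begin{proof}
The messages and classes form a rooted tree, with the messages at level $0$ and the classes of server $n$ at level $n$. Given $q\in[0:N-1]^K$, let message $i$ have checksum $\chi_i=q_i$, and let a class $v$ at level $n$ have checksum
\begin{align}
\chi_v=\Big(\sum_{u\text{ child of }v}\chi_u\Big)\bmod(N-n+1)\ \in[0:N-n].
\end{align}
Call $v$ \emph{marked} if $\chi_v=N-n$. The root is always marked. Let $\Qc_v$ be the set of vectors for which $v$ is marked and every class other than $v$ and its ancestors is unmarked.

Fix $k$, and let $v_1,\ldots,v_N$ be its classes in order of level. The checksums of the other classes depend only on the vector $f$ obtained by deleting $q_k$. Let $\Fc_k$ be the set of $f$ for which all these other classes are unmarked. Then $q\in\Qc_{v_n}$ if and only if $f\in\Fc_k$ and $v_n$ is the first marked class among $v_1,\ldots,v_N$.

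Fix $f\in\Fc_k$. We claim that $\chi_{v_n}$ maps the values of $q_k$ that leave $v_1,\ldots,v_{n-1}$ unmarked bijectively onto $[0:N-n]$. This is clear for $n=1$. Suppose that it holds for some $n<N$. The values that also leave $v_n$ unmarked are then mapped bijectively onto $[0:N-n-1]$. Since $\chi_{v_{n+1}}$ is a fixed shift of $\chi_{v_n}$ modulo $N-n$, the claim holds for $n+1$. It follows that for each $n$ exactly one value of $q_k$ extends $f$ to a member of $\Qc_{v_n}$, and that these $N$ values are distinct.

The user draws $f$ uniformly from $\Fc_k$ and sends its extension in $\Qc_{v_n}$ to server $n$. This is a W-PIR$^{\#}$ code. Deleting $q_k$ is a bijection from $\Qc_{v_n}$ to $\Fc_k$, so the query to server $n$ is uniform on $\Qc_{v_n}$. The code is therefore $\Theta$-private.

Finally, $0\in\Fc_k$, and $|\Fc_k|=|\Qc_{v_N}|$. We count $\Qc_{v_N}$ from the root down. If a class at level $n$ has $d$ children and a given checksum, its children can be given checksums in $[0:N-n]$ in $(N-n+1)^{d-1}$ ways. The product over all classes is $P$, and \eqref{eq:saving} gives $S=1/P$.
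\end{proof}

\subsection{An Example When $K=4$ and $N=3$}\label{sec:example}

Suppose that server 1 may learn whether $k\in\{1,2\}$ or $k\in\{3,4\}$, and that servers 2 and 3 may learn nothing. Let $\chi=(q_1+q_2,\,q_3+q_4)\bmod3$. In the checksum code, each query is uniform on the $18$ vectors whose value of $\chi$ is listed in Table~\ref{tab:checksum}. The saving is $1/18$, compared with $1/27$ under perfect privacy.

\begin{table}[h]
\centering
\caption{Values of $\chi$ in the checksum code for $K=4$, $N=3$}\label{tab:checksum}
\begin{tabular}{|c|c|c|c|}\hline
Request & Server 1 & Server 2 & Server 3\\\hline
$k\in\{1,2\}$ & $(2,0),\ (2,1)$ & $(1,0),\ (0,1)$ & $(0,0),\ (1,1)$\\\hline
$k\in\{3,4\}$ & $(0,2),\ (1,2)$ & $(1,0),\ (0,1)$ & $(0,0),\ (1,1)$\\\hline
\end{tabular}
\end{table}

\section{The Two-Server Setting}\label{sec:two}

\subsection{Main Result}

\begin{theorem}\label{thm:two}
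Let $N=2$, and let $\Theta$ be a connected pattern whose graph has cycle rank $c=K-|\Vc|+1$ and matching number $\nu$. Then
\begin{align}
D^*(\Theta)=2-\frac{1}{\nu\,2^{c}},
\end{align}
and the parity code attains this value with $L=1$. For a disconnected pattern, $D^*(\Theta)$ is the maximum of this expression over the components.
\end{theorem}

Table~\ref{tab:two} lists some cases. Its first row is the result of \cite{SunJafar} for two servers. The second row says that revealing one of $m$ categories to a single server is worth exactly as much as deleting $m-1$ messages, whatever the sizes of the categories. Revealing the category to both servers would instead shrink the database to the largest category.

\begin{table}[h]
\centering
\caption{Special cases of Theorem~\ref{thm:two}}\label{tab:two}
\begin{tabular}{|l|l|c|c|c|}\hline
Server 1 may learn & Server 2 may learn & $c$ & $\nu$ & $2-D^*(\Theta)$\\\hline
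nothing & nothing & $K-1$ & $1$ & $2^{-(K-1)}$\\\hline
one of $m$ categories & nothing & $K-m$ & $1$ & $2^{-(K-m)}$\\\hline
the row in an $a\times b$ array & the column & $(a-1)(b-1)$ & $\min(a,b)$ & $2^{-c}/\min(a,b)$\\\hline
one of $\{1,2\},\ldots,\{K-1,K\}$ & one of $\{2,3\},\ldots,\{K,1\}$ & $1$ & $K/2$ & $1/K$\\\hline
\end{tabular}
\end{table}

The converse has two ingredients. The first is an entropy inequality for the joint answers of many classes, although a single retrieval involves only $N$ of them. The second is a way to handle codes that are not short. Such a code could try to download a lot in some classes in order to save in others.

\subsection{The Slack of a Set of Classes}

This subsection applies to every $N\geq2$. Fix a $\Theta$-private code with saving $S$. Each class $v$ has a well-defined query distribution. For a nonempty set $\Uc\subseteq\Vc$, a \emph{coupling} is a family $Q_\Uc=(Q_u)_{u\in\Uc}$ of queries that has these marginal distributions and is independent of the messages. Let $A_\Uc$ be the corresponding answers. For $X\subseteq[1:K]$, define the \emph{slack}
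\begin{align}
s_\Uc(X)=1-\frac{N-1}{L}\ \min_{\text{couplings}}H(A_\Uc\mid Q_\Uc,W_X).
\end{align}
The minimum exists because the entropy is linear in the coupling and the couplings form a polytope. We write $s_v(X)$ for $s_{\{v\}}(X)$ and $s_v$ for $s_v(\emptyset)$. A class is \emph{negative} if $s_v<0$. A short code has no negative class.

\begin{lemma}\label{lem:slack}
The slack $s_\Uc(X)$ is at most $1$, nondecreasing in $X$, and nonincreasing in $\Uc$. For every message $k$,
\begin{align}
\sum_{v\in\Vc_k}s_v\geq S.\label{eq:edge}
\end{align}
If $k\notin X$ and $w\in\Uc\cap\Vc_k$, then
\begin{align}
s_{\Uc\cup\Vc_k}(X+k)\geq s_\Uc(X)+\sum_{v\in\Vc_k\setminus\{w\}}s_v(X).\label{eq:glue}
\end{align}
In particular, for $k\notin X$ and every $w\in\Vc_k$,
\begin{align}
s_w(X+k)\geq s_{\Vc_k}(X+k)\geq\sum_{v\in\Vc_k}s_v(X).\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
The queries are independent of the messages. Hence the entropy of some answers, given their queries and $W_X$, does not change when further queries are added to the condition. The first sentence of the lemma follows. Inequality \eqref{eq:edge} holds because $H(A_v\mid Q_v)$ is at most the expected length of $A_v$.

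For \eqref{eq:glue}, take an optimal coupling $Q_\Uc$. Given $Q_w$, draw fresh queries $(Q'_v)_{v\in\Vc_k\setminus\{w\}}$ from the conditional distribution of the other $N-1$ queries in a retrieval of $W_k$. By privacy, $Q_w$ and the fresh queries are jointly distributed as the queries of that retrieval. A class may now have two queries. Let $\mathbf Q$ and $\mathbf A$ collect all the queries and answers. They determine $W_k$, so
\begin{align*}
H(\mathbf A\mid\mathbf Q,W_{X+k})&=H(\mathbf A\mid\mathbf Q,W_X)-L\\
&\leq\frac{L}{N-1}\Big(1-s_\Uc(X)+\sum_{v\in\Vc_k\setminus\{w\}}\big(1-s_v(X)\big)\Big)-L\\
&=\frac{L}{N-1}\Big(1-s_\Uc(X)-\sum_{v\in\Vc_k\setminus\{w\}}s_v(X)\Big).
\end{align*}
Keeping one query for each class gives a coupling for $\Uc\cup\Vc_k$ and does not increase the entropy. This proves \eqref{eq:glue}. Taking $\Uc=\{w\}$ gives \eqref{eq:local}.
\end{proof}

\begin{remark}
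(Connections to the converses in \cite{SunJafar,LDC}). Inequality \eqref{eq:local} is the induction step of Sun and Jafar \cite{SunJafar}. Repeatedly extending one answer to a decoding set for another message is also the idea of their converse for locally decodable codes \cite{LDC}. In both settings an answer can be extended in this way for every message. Here this is guaranteed only for the messages in its class, which is why \eqref{eq:glue} keeps the answers of all the classes visited so far.
\end{remark}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
By Proposition~\ref{prop:parity}, it suffices to show that every $\Theta$-private code with $S>0$ satisfies $2^c\nu S\leq1$. Let $v_0$ maximize $s_v$, and put $x=(s_{v_0}-S)^+$. By \eqref{eq:edge}, we have $s_{v_0}>0$, every class satisfies $s_v\geq-x$, and no two negative classes are adjacent in $G$.

\emph{Step 1: a tree collects the factor $\nu$.} Take a spanning tree of $G$ rooted at $v_0$, and delete the negative vertices that have no children. Let $\Uc$ and $T$ be the remaining vertices and tree edges. Applying \eqref{eq:glue} to the edges of $T$, from the root outwards, gives
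\begin{align}
s_\Uc(T)\geq\sum_{v\in\Uc}s_v.\label{eq:tree}
\end{align}

Put $\hat s_v=\min(S,s_v^+)$. Every edge $uv$ satisfies $\hat s_u+\hat s_v\geq S$. This is clear if one of $s_u,s_v$ is at least $S$. Otherwise both lie in $(0,S)$ and the claim is \eqref{eq:edge}. Summing over a maximum matching, and noting that $\hat s$ vanishes outside $\Uc$, we get $\sum_{v\in\Uc}\hat s_v\geq\nu S$.

Pair each negative vertex $z\in\Uc$ with one of its children $u$. This child is not negative, so it lies in $\Uc$. The pairs are disjoint and avoid the root. Each pair has $s_z+s_u\geq S\geq\hat s_z+\hat s_u$. The root has $s_{v_0}=\hat s_{v_0}+x$, and every other unpaired vertex has $s_v\geq\hat s_v$. Hence \eqref{eq:tree} gives
\begin{align}
s_\Uc(T)\geq\nu S+x.
\end{align}

\emph{Step 2: each cycle contributes a factor $2$.} Starting from $X=T$ and $t=\nu S$, we add the remaining edges to $X$ while maintaining
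\begin{align}
s_\Uc(X)\geq t+x.\label{eq:invariant}
\end{align}
Note that \eqref{eq:invariant} implies $s_u(X)\geq t+x$ for all $u\in\Uc$.

If an edge $k\notin X$ has both ends in $\Uc$, then \eqref{eq:glue} gives $s_\Uc(X+k)\geq2(t+x)$. So we may add $k$ and double $t$.

Every other edge joins a deleted vertex to $\Uc$. We treat the deleted vertices $z$ one at a time. For the first edge $k=zu$ at $z$, inequality \eqref{eq:local} gives
\[
s_z(X+k)\geq s_z+s_u(X)\geq-x+(t+x)=t.
\]
We add this edge and leave $t$ unchanged. Now both \eqref{eq:invariant} and $s_z(X)\geq t$ hold. For each further edge $k=zu$ at $z$, inequality \eqref{eq:glue} with $w=u$ and inequality \eqref{eq:local} give
\[
s_\Uc(X+k)\geq s_{\Uc\cup\{z\}}(X+k)\geq2t+x,\qquad s_z(X+k)\geq2t+x.
\]
So both properties persist when we add $k$ and double $t$.

The edges that did not double $t$ are the $|\Uc|-1$ edges of $T$ and one edge for each deleted vertex, which makes $|\Vc|-1$ in total. Hence $t$ was doubled $c$ times, and $1\geq s_\Uc([1:K])\geq2^c\nu S$.
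\end{proof}

\section{The Multi-Server Setting}\label{sec:multi}

\subsection{Main Results}

In the last row of Table~\ref{tab:two}, a connected ambiguous pattern has saving $1/K$. With three or more servers, the saving of such a pattern decays exponentially.

\begin{theorem}\label{thm:general}
Every connected ambiguous pattern satisfies $S^*(\Theta)\leq2^{-c/(N^2-1)}$. In particular, for such a pattern with $N\geq3$,
\begin{align}
N^{-(K-1)}\leq S^*(\Theta)\leq2^{-K/(4N+4)}.
\end{align}
\end{theorem}

For nested patterns we determine the saving up to a factor $N/(N-1)$.

\begin{theorem}\label{thm:nested}
Let $\Theta$ be nested, connected, and ambiguous, and let $P$ be given by \eqref{eq:P}.
\begin{enumerate}[(a)]
\item Every short $\Theta$-private code has $S\leq1/P$. In particular, the checksum code is an optimal W-PIR$^{\#}$ code.
\item Among all $\Theta$-private codes,
\begin{align}
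\frac1P\leq S^*(\Theta)\leq\frac{N}{(N-1)P+N}.
\end{align}
\item If $\theta_1=\cdots=\theta_{N-1}$ and this attribute takes $m$ values, then $S^*(\Theta)=1/P=N^{-(K-m)}$.
\end{enumerate}
\end{theorem}

The lower bound in (b) is not always tight.

\begin{prop}\label{prop:example}
For the pattern in Section~\ref{sec:example}, $S^*(\Theta)=1/15$, that is, $D^*(\Theta)=22/15$. The best W-PIR$^{\#}$ code has $S=1/18$.
\end{prop}

The proof of Proposition~\ref{prop:example} is given in Appendix~\ref{app:example}.

\begin{remark}
(Connections to maximal leakage in \cite{Zhao}). Let $N\geq3$ and $K\geq4$, and take a connected pattern in which every class has two messages. Each attribute then has maximal leakage $\log_2(K/2)$. A direct download from a uniformly chosen server has maximal leakage $\log_2(1+(K-1)/N)$ at each server, which is no larger, and it attains $S=1$. By Theorem~\ref{thm:general}, the same allowance gives an exponentially small saving when it is tied to these attributes.
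\end{remark}

\begin{remark}
(The value of trust at each level). By \eqref{eq:P}, giving server $n<N$ one more class, while keeping the pattern nested, multiplies the saving of the checksum code by $(N-n+1)/(N-n)$. This factor is smallest for the most trusted server. If $t<N$ servers may learn the same $m$-valued attribute and the others may learn nothing, then $P=N^{K-m}(N-t)^{m-1}$.
\end{remark}

\subsection{Arbitrary Trust: Proof of Theorem \ref{thm:general}}

Fix a $\Theta$-private code with $S>0$. Let $v_0$ maximize $s_v$ and put $x=(s_{v_0}-S)^+$, so that $s_v^+\leq S+x$ for all $v$. We process the messages one at a time, maintaining a triple $(\Uc,X,g)$ with
\begin{align}
s_\Uc(X)\geq g.\label{eq:state}
\end{align}
Here $X$ is the set of processed messages. If $x>0$, we start from $(\{v_0\},\emptyset,S+x)$. If $x=0$, we start from $(\Vc_1,\{1\},S)$, which is allowed by \eqref{eq:edge} and \eqref{eq:local}. In both cases the quantity $\tau=g-x$ starts at $S$.

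A step chooses a message $k\notin X$ and a class $w\in\Uc\cap\Vc_k$. Connectedness makes this possible until all messages are processed. The classes of $k$ are called \emph{old} if they are in $\Uc$ and \emph{new} otherwise. The step replaces the triple by
\[
\Big(\Uc\cup\Vc_k,\ \ X+k,\ \ g+\sum_{v\in\Vc_k\setminus\{w\}}s_v(X)\Big),
\]
which preserves \eqref{eq:state} by \eqref{eq:glue}. The choices follow two rules.
\begin{enumerate}[1)]
\item Whenever $w$ can be chosen negative, it is. Such a step is a \emph{repair}, and any other step is an \emph{opening}.
\item After an opening with message $k$, as long as some negative class of $k$ has no processed message other than $k$, we use such a class as $w$. This is possible because the pattern is ambiguous.
\end{enumerate}

A step of either kind is \emph{closing} if its message has at least two old classes. Let $j$ denote the number of old classes in a step. The step adds $N-j$ classes to $\Uc$, so counting classes shows that the numbers $j-1$ sum to $c$, for either starting triple. Hence there are at least $c/(N-1)$ closing steps.

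By \eqref{eq:edge}, a repair increases $g$ by
\begin{align}
\Delta g\geq S+s_w^-+\sum_{v\text{ old},\,v\neq w}\big(s_v(X)-s_v\big).\label{eq:repair}
\end{align}
Each term of the sum is nonnegative, and is also at least $g-(S+x)=\tau-S$. Thus a repair never decreases $\tau$, and a closing repair increases it by at least $\tau$. An opening may decrease $\tau$, because its new classes may be negative.

A \emph{phase} consists of an opening and all the repairs that follow it before the next opening. The following lemma, proved in Appendix~\ref{app:phase}, shows that the repairs make up for the loss.

\begin{lemma}\label{lem:phase}
If a phase starts with $\tau=\tau_0>0$ and contains $b$ closing steps, then it ends with $\tau\geq2^{b/(N+1)}\tau_0$.
\end{lemma}

The process consists of a possibly empty run of repairs followed by phases. At its end we therefore have
\[
1\geq g\geq\tau\geq2^{c/((N-1)(N+1))}S,
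\]
which is the first claim of the theorem. Ambiguity gives $|\Vc|\leq NK/2$, so $c>(N-2)K/2$. For $N\geq3$ this is at least $(N-1)K/4$, and the second upper bound follows. The lower bound is attained by the perfectly private TSC code. \qed

\subsection{Nested Trust: Proof of Theorem \ref{thm:nested}}\label{sec:nestedproof}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:checksum}. Fix a $\Theta$-private code with $S>0$, and put
\[
\beta=\max_k\sum_{v\in\Vc_k}(s_v-S)^+.
\]
Number the messages so that message 1 attains this maximum and every class is an interval. For $i\geq2$, let $j_i=|\Vc_{i-1}\cap\Vc_i|$. The attribute $\theta_n$ changes $m_n-1$ times along this order, so $j_i=N-n+1$ for exactly $m_{n-1}-m_n$ indices $i$. Hence $\prod_{i=2}^Kj_i=P$.

Let $g_i=\sum_{v\in\Vc_i}s_v([1:i-1])$. Then $g_1\geq S$. By \eqref{eq:local}, we have $1\geq s_v([1:i])\geq g_i$ for all $v\in\Vc_i$, and therefore
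\begin{align}
g_i\geq j_ig_{i-1}+\sum_{v\in\Vc_i\setminus\Vc_{i-1}}s_v.\label{eq:chain}
\end{align}
For a short code the sum is nonnegative. Thus $1\geq g_K\geq PS$, which proves (a).

For a general code, the $j_i$ shared classes have total slack $\sum s_v\leq j_iS+\beta$. By \eqref{eq:edge}, the sum in \eqref{eq:chain} is then at least $-(j_i-1)S-\beta$. Put $t_i=g_i-\beta$. Ambiguity gives $j_2=N$, so
\[
g_2\geq\sum_{v\in\Vc_1}\max(s_v,S)=NS+\beta,\qquad\text{that is,}\qquad t_2\geq NS.
\]
For $i\geq3$ there are three cases.
\begin{enumerate}[1)]
\item If $j_i=N$, the sum in \eqref{eq:chain} is empty, and $t_i\geq Nt_{i-1}$.
\item If $2\leq j_i<N$, then $t_i\geq j_it_{i-1}+(j_i-2)\beta-(j_i-1)S$. Hence $t_i-S\geq j_i(t_{i-1}-S)$.
\item If $j_i=1$, then $g_i\geq g_{i-1}-\beta=t_{i-1}$. Message $i$ starts a class of server 1, so ambiguity gives $i<K$ and $j_{i+1}=N$. The class of server $N$ contains all messages, and its slack given $[1:i]$ is still at least $g_{i-1}$. Hence $g_{i+1}\geq g_{i-1}+(N-1)g_i$, which gives $t_{i+1}\geq Nt_{i-1}=j_ij_{i+1}t_{i-1}$. We treat these two indices together.
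\end{enumerate}
In each case $t-S$ is multiplied by at least the corresponding factors $j$. Therefore
\[
1-S\geq t_K-S\geq\frac PN(t_2-S)\geq\frac{N-1}{N}PS,
\]
which proves (b). Under the hypothesis of (c), the second case does not occur. Then $t$ itself is multiplied by these factors, and $1\geq t_K\geq PS$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We described unequal trust by the attribute of the request that each server may learn. For two servers, the optimal worst-case download is given by cycle ranks and matching numbers, and the W-PIR$^{\#}$ family always contains an optimal code. For a fixed number $N\geq3$ of servers, connected ambiguous patterns allow only an exponentially small saving, which we determined up to a factor $N/(N-1)$ in the nested case. The exact optimum for $N\geq3$ remains open in general, even when only one server is trusted, and Proposition~\ref{prop:example} shows that it requires codes outside the family. We have not optimized the exponent in Theorem~\ref{thm:general}, nor treated the average download under a prior on the requests.

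\appendix

\section{Proof of Lemma \ref{lem:phase}}\label{app:phase}

\begin{proof}
Let $g_0=\tau_0+x$ be the value of $g$ at the start of the phase. By \eqref{eq:edge}, the opening changes $g$ by at least $S-s_w\geq-x$, and repairs do not decrease $g$. Hence, throughout the phase,
\begin{align}
s_v(X)\geq g\geq\tau_0>0\qquad\text{for all }v\in\Uc.\label{eq:floor}
\end{align}
In particular, $s_v(X)\geq s_v^+$ for all $v\in\Uc$. We rewrite \eqref{eq:repair} as
\begin{align}
\Delta g\geq S+\sum_{v\text{ old}}s_v^-+\sum_{v\text{ old},\,v\neq w}\big(s_v(X)-s_v^+\big),\label{eq:repair2}
\end{align}
in which all terms are nonnegative. Let $\tau_1$ be the value of $\tau$ at the end of the phase. We prove three bounds on it.

\emph{First bound: $\tau_1\geq\tau_0$.} Call a negative class \emph{pending} if exactly one of its messages has been processed, and put
\[
\Phi=g-g_0+\sum_{z\text{ pending}}s_z^-.
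\]
By ambiguity, a pending class makes a repair possible. So no class is pending at the start or at the end of the phase. Thus $\Phi$ starts at $0$ and ends at $\tau_1-\tau_0$. After the opening,
\begin{align}
\Phi\geq\sum_{v\text{ new}}s_v^++\sum_{v\text{ old},\,v\neq w}s_v(X)\geq0.\label{eq:phiopen}
\end{align}
In a repair, the new negative classes become pending, and only old classes can cease to be pending. Writing $r=\sum_{v\text{ new}}s_v^-$, we get from \eqref{eq:repair2} that
\begin{align}
\Delta\Phi\geq S+r+\sum_{v\text{ old},\,v\neq w}\big(s_v(X)-s_v^+\big)\geq0.\label{eq:phirepair}
\end{align}
Hence $\Phi$ is nondecreasing, which proves the first bound.

\emph{Second bound: $\tau_1\geq2\tau_0$ if $b\geq1$.} We claim that throughout the phase,
\begin{align}
\Phi+s_v(X)-s_v^+\geq\tau_0-S\qquad\text{for all }v\in\Uc.\label{eq:claim}
\end{align}
The left side is nondecreasing in time, so it suffices to check the first moment of the phase at which $v\in\Uc$.
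\begin{itemize}
\item If $v\in\Uc$ at the start, then $s_v(X)-s_v^+\geq g_0-(S+x)=\tau_0-S$.
\item If $v$ enters in the opening, then $\Phi\geq s_v^+$ by \eqref{eq:phiopen}, and \eqref{eq:floor} applies.
\item If $v$ enters in a repair and is negative, then $s_v^+=0$, and \eqref{eq:floor} applies.
\item If $v$ enters in a repair with message $k$ and is not negative, then $\Phi\geq r$ after that step. With $X$ denoting the set before the step, \eqref{eq:local} and \eqref{eq:floor} give
\[
s_v(X+k)-s_v\geq\sum_{u\in\Vc_k\setminus\{v\}}s_u(X)\geq s_w(X)-r\geq\tau_0-r.
\]
\end{itemize}
This proves \eqref{eq:claim}. After a closing opening, $\Phi\geq\tau_0$ by \eqref{eq:phiopen} and \eqref{eq:floor}. After a closing repair, $\Phi\geq\tau_0$ by \eqref{eq:phirepair} and by \eqref{eq:claim} applied to an old class $v\neq w$. The second bound follows.

\emph{Third bound: $\tau_1\geq2^{b-N}\tau_0$ if $b\geq N$.} The opening decreases $g$ by at most the sum of $s_z^-$ over its new negative classes $z$, of which there are at most $N-1$. By the second rule, each of them is an old class in one of the first $N-1$ repairs. By \eqref{eq:repair2}, these repairs restore $g\geq g_0$. Hence $\tau\geq\tau_0$ again after at most $N$ steps of the phase. At least $b-N$ closing repairs remain, and each of them at least doubles $\tau$.

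The first bound settles the case $b=0$. For $b\geq1$, the other two give $\tau_1\geq2^{\max(1,\,b-N)}\tau_0$, and $\max(1,b-N)\geq b/(N+1)$.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

\begin{proof}
Here $P=18$, so the statement about W-PIR$^{\#}$ follows from Theorem~\ref{thm:nested}(a). In Section~\ref{sec:nestedproof} we have $(j_2,j_3,j_4)=(3,2,3)$. The recursion there gives $t_2\geq3S$, $t_3\geq5S$, and $1\geq t_4\geq15S$. It remains to give a $\Theta$-private code with $D=22/15$.

Let $L=15$. The user privately chooses independent, uniformly random invertible $15\times15$ matrices $T_1,\ldots,T_4$ over $\Xc$. Let $a_i,b_i,c_i,d_i$ be the coordinates of $T_1W_1,\ldots,T_4W_4$, respectively. To retrieve $W_1$, put
\begin{gather*}
e_1=b_1,\qquad e_2=c_1+d_1,\qquad e_3=c_2+d_2,\qquad e_4=b_2+c_3,\qquad e_5=b_3+d_3,\\
e_6=b_4+c_4+d_4,\qquad e_7=b_5+c_5+d_5,
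\end{gather*}
and request the $22$ linear combinations in Table~\ref{tab:fifteen}. The \emph{type} of a combination is the set of messages it involves. Each query lists the coefficient vectors of its combinations, sorted by type.

\begin{table}[h]
\centering
\caption{Retrieval of $W_1$ with $22$ symbols}\label{tab:fifteen}
\begin{tabular}{|c|c||c|c|c|}\hline
Type & Server 1 & Type & Server 2 & Server 3\\\hline
$a$ & $a_1$ & $ab$ & $a_6+e_1$ & $a_{11}+e_1$\\
$b$ & $e_1$ & $cd$ & $e_2$ & $e_3$\\
$abc$ & $a_2+e_4$ & $abc$ & $a_7+e_4$ & $a_{12}+e_4$\\
$abd$ & $a_3+e_5$ & $abd$ & $a_8+e_5$ & $a_{13}+e_5$\\
$acd$ & $a_4+e_2,\ \ a_5+e_3$ & $acd$ & $a_9+e_3$ & $a_{14}+e_2$\\
$bcd$ & $e_6,\ \ e_7$ & $bcd$ & $e_4+e_6$ & $e_5+e_7$\\
 & & $abcd$ & $a_{10}+e_7$ & $a_{15}+e_6$\\\hline
\end{tabular}
\end{table}

The seven answers that do not involve $W_1$ determine $e_1,\ldots,e_7$. The other fifteen then give $a_1,\ldots,a_{15}$, and hence $W_1$. To retrieve $W_2$, exchange the roles of $a$ and $b$. To retrieve $W_3$ or $W_4$, exchange the pair $(a,b)$ with the pair $(c,d)$ in these two tables.

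Within the query to any one server, the five linear forms applied to any one message are linearly independent. Because the $T_i$ are uniform and independent, these forms make up a uniformly random independent $5$-tuple, independently for the four messages. The distribution of a query therefore depends only on its list of types. For servers 2 and 3 this list is the same for all four requests. For server 1 it is the same for requests 1 and 2, and the same for requests 3 and 4. Hence the code is $\Theta$-private.
\end{proof}

\end{document}
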